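\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\exc}{exc}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}

\title{Envy-Freeness up to Few Goods with a Conflict Graph\\ near the Coloring Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible goods among $n$ agents when every bundle must be an independent set of a conflict graph of maximum degree $\Delta$. Complete allocations are guaranteed to exist exactly when $\Delta<n$, but EF1 can fail as soon as $\Delta>2n/3$. We bound the number of goods whose removal eliminates envy in this range, for agents with different preferences. First, if $n$ is a prime power, then for every $\Delta<n$, any number of goods and arbitrary monotone valuations, some complete allocation is envy-free up to $O\big(\log^2\frac{2n}{n-\Delta}\big)$ goods. This is $O(\log^2 n)$ at the threshold $\Delta=n-1$, and a constant when $\Delta\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$. Second, for additive valuations, $\Delta\le(1-\varepsilon)n$ and any sufficiently large $n$, we obtain the bound $O_\varepsilon(1+r^2/n)$, where $n-r$ is the largest prime power not exceeding $n$. This is a constant for almost all $n$, and it is always $O_\varepsilon(n^{0.05})$. The proofs establish existence only. They combine equivariant topology with an exchange argument for list colorings.
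\end{abstract}

\section{Introduction}

Envy-free allocations of indivisible goods need not exist, so envy is commonly measured by the number of goods that must be disregarded before it disappears. An allocation is \emph{envy-free up to $c$ goods} (EF$c$) if every agent stops envying any other bundle once at most $c$ of its goods are removed. Without constraints, $c=1$ is attainable for all monotone valuations \cite{Lipton,Budish}.

In the conflict graph model \cite{Chiarelli,HH}, the goods are the vertices of a graph and no agent may receive two adjacent goods. A complete allocation is then a proper $n$-coloring. One exists whenever the maximum degree $\Delta$ is smaller than $n$, and the clique $K_{n+1}$ shows that this threshold cannot be moved. The basic question is how much fairness can be guaranteed throughout the range $\Delta<n$.

Markakis and Samaris \cite{MS} showed that EF1 is too much to ask: for $n\ge4$ it can fail for every $\Delta$ with $2n/3<\Delta<n$, even with identical additive valuations. Their positive results require either at most $2n$ goods or agents who agree on a ranking of the goods in tiers, and their approximation result also requires $\Delta\le n/2$. They ask about larger numbers of goods and about finer approximations. In particular, their results leave open whether, for $\Delta$ close to $n$, the failure of EF1 is a matter of a few goods or whether the unavoidable envy grows with the instance. When all goods have value $1$, the Hajnal--Szemer\'edi theorem \cite{HS} says that it does not grow. We seek a statement of this kind for agents who disagree about the goods.

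\subsection{Our contribution}

We prove the existence of complete EF$c$ allocations for degrees up to, or close to, the coloring threshold. In our two main theorems, $c$ does not depend on the number $m$ of goods. We are not aware of an earlier bound of this kind for heterogeneous agents and all graphs in this range.

In Section~\ref{sec:pp} the number of agents is a prime power. We show that for every $\Delta<n$ and arbitrary monotone valuations one can take
\[
c=110\log_2^2\frac{2n}{n-\Delta}
\]
(Theorem~\ref{thm:pp}). The range of $\Delta$ is best possible. The proof finds a nearly envy-free partial allocation that omits $O(n)$ goods. The difficulty near the threshold is that each omitted good may fit into only one bundle, and this may be the same bundle for all of them. We therefore also equalize a fractional load that the omitted goods place on the bundles, and we show that small loads allow a balanced completion.

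In Section~\ref{sec:gen} we drop the arithmetic condition, at the price of assuming that $\Delta\le(1-\varepsilon)n$ and that $n$ is large in terms of $\varepsilon$. Write $n=q+r$, where $q$ is the largest prime power not exceeding $n$. For additive valuations we obtain $c=O_\varepsilon(1+r^2/n)$ (Theorem~\ref{thm:add}). By known results on primes, $c=O_\varepsilon(1)$ for all $n$ outside a set of density zero, and $c=O_\varepsilon(n^{0.05})$ for the remaining large $n$. The $r$ extra bundles cannot be treated by symmetry. Instead, each of them grows from the empty set to a reserve that a designated agent is sure to accept. The same method gives $c=O_\varepsilon(1)$ for all large $n$ and all monotone valuations when $m\le n^{1.475}$ (Theorem~\ref{thm:mon}).

Our proofs do not give polynomial-time algorithms, and we do not claim that the values of $c$ are optimal. The only lower bound we know is $c\ge2$ for $\Delta>2n/3$.

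\subsection{Further related work}

Hummel and Hetland \cite{HH} proved that complete EF1 allocations exist for additive valuations when every component of the graph has at most $n$ vertices. For a common valuation, Barman and Viswanathan \cite{BV} obtained a multiplicative $\frac12$-approximation of EF1 whenever $\Delta<n$, and Haviv \cite{Haviv} obtained exact EF1 for a common additive valuation and $n\ge3\Delta-1$. Equbal et al.\ \cite{Equbal} study maximal instead of complete allocations, and Yoneda and Yoneda \cite{YY} allow some conflicts to be violated.

Equivariant topology has been used for envy-free division among a prime-power number of agents, both for cakes \cite{AK,JPZ,IM} and for balanced allocations of indivisible items \cite{Balanced}. We follow the general scheme of the cake-cutting proofs, including Gale's device of averaging the agents' demands \cite{Gale}. We impose side conditions by means of Sarkaria's inequality (see \cite{Matousek}) and the constraint method of Blagojevi\'c, Frick and Ziegler \cite{BFZ}. Our connectivity estimate is an application of Meshulam's inequality \cite{Meshulam}. The completion lemma adapts the counting of solo neighbors from the proof of the Hajnal--Szemer\'edi theorem by Kierstead and Kostochka \cite{KK}.

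\section{Preliminaries}\label{sec:prelim}

An instance consists of $n\ge2$ agents, a set $M$ of $m$ items, a conflict graph $G$ on $M$ of maximum degree $\Delta$, and a valuation $v_i:2^M\to\mathbb R$ for each agent $i$. Unless stated otherwise, valuations are \emph{monotone}: $v_i(\emptyset)=0$ and $v_i(S)\le v_i(S')$ for $S\subseteq S'$. A monotone valuation is \emph{additive} if $v_i(S)=\sum_{x\in S}v_i(x)$ for all $S$. We write $N(S)$ for the set of items with a neighbor in $S$. A \emph{complete allocation} is a partition $(A_1,\dots,A_n)$ of $M$ into independent sets, some of which may be empty.

\begin{definition}
A complete allocation is EF$c$ if for all agents $i,j$ there is a set $S\subseteq A_j$ with $|S|\le c$ and $v_i(A_i)\ge v_i(A_j\setminus S)$.
\end{definition}

\noindent{\bf Partial colorings.} Let $q>\Delta$ be a power of a prime $p$, and let $\Gamma$ be the elementary abelian group of order $q$. Its elements are called \emph{colors}. A \emph{partial coloring} is a tuple $B=(B_a)_{a\in\Gamma}$ of disjoint independent sets, and $T(B)$ denotes its set of uncolored items. The \emph{list} of $x\in T(B)$ is $L_B(x)=\{a: x\notin N(B_a)\}$. If $d_B(x)$ is the number of neighbors of $x$ in $T(B)$, then
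\begin{equation}\label{eq:list}
|L_B(x)|\ \ge\ d_B(x)+q-\Delta\ \ge\ d_B(x)+1 .
\end{equation}

The partial colorings form a poset $\cP$ under componentwise inclusion, on which $\Gamma$ acts by translating the colors. For $\cU\subseteq\cP$, let $\cU_h=\{B\in\cU:|T(B)|\le h\}$, and let $\|\cU\|$ be the order complex of $\cU$, whose simplices are the chains $B^0<\dots<B^d$. We call $\cU$ an \emph{up-set} if $B\in\cU$ and $B\le B'$ imply $B'\in\cU$.

\subsection{Definitions and tools from topology}

All homology and cohomology has coefficients in $\mathbb F_p$. For a graph $J$, let $\Ind(J)$ be its complex of independent sets, and let $\eta(J)$ be the least $i\ge0$ with $\widetilde H_{i-1}(\Ind(J))\ne0$, or $\infty$ if there is none. For an edge $e$, let $J-e$ be obtained by deleting $e$, and let $J\ominus e$ be obtained by deleting both ends of $e$ and all their neighbors.

\begin{proposition}[Meshulam \cite{Meshulam}]\label{prop:mesh}
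For every edge $e$ of $J$, $\ \eta(J)\ge\min\{\eta(J-e),\ \eta(J\ominus e)+1\}$.
\end{proposition}

Let $W=\{z\in\mathbb R^\Gamma:\sum_az_a=0\}$. The projection of a vector to $W$ vanishes exactly when all its coordinates are equal. A \emph{$\Gamma$-complex} is a finite polyhedral complex on which $\Gamma$ acts by permuting the cells affinely. Such a complex $X$ has an index $\ind X$, a numerical form of the Fadell--Husseini index \cite{FH,Volovikov}. We use only the following standard properties. The definition and a proof are in the Appendix.

\begin{proposition}\label{prop:ind}
Let $X$ be a $\Gamma$-complex and $Y$ an invariant subcomplex.
\begin{itemize}
\item[(i)] $\ind Y\le\ind X$. If $X$ has a point fixed by $\Gamma$, then $\ind X=\infty$.
\item[(ii)] If $\ind X\ge k$ and $H_i(X,Y)=0$ for all $i\le k(q-1)$, then $\ind Y\ge k$.
\item[(iii)] If $\ind X\ge k+l$ and there is an equivariant map $X\setminus Y\to W^l\setminus\{0\}$, then $\ind Y\ge k$.
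\item[(iv)] Let $\ind X\ge k$, and let $Q\subseteq\mathbb R^r$ be a box with the trivial action, where $r\ge0$. Let $f:X\times Q\to W^k$ be equivariant and $g:X\times Q\to\mathbb R^r$ invariant. Suppose that, for each $j$, we have $g_j<0$ where the $j$-th coordinate of $Q$ is smallest and $g_j>0$ where it is largest. Then $f$ and $g$ have a common zero.
\end{itemize}
\end{proposition}

All maps here are continuous. The next proposition is the form of the constraint method that we need.

\begin{proposition}\label{prop:heavy}
Suppose that each cell of a $\Gamma$-complex $X$ is equivariantly assigned a proper subset of $\Gamma$, called its \emph{heavy} colors, and that a color heavy for a face of a cell is also heavy for the cell. Then there is an equivariant map $X\to W$ each of whose zeros lies in a cell with no heavy color.
\end{proposition}

\begin{proof}
Send the barycenter of each cell to the indicator vector of its heavy colors, extend affinely over the barycentric subdivision, and project to $W$. Consider a point that is a positive combination of the barycenters of cells $\sigma_0\subset\dots\subset\sigma_l$. Before projection, the coordinate of any color that is not heavy for $\sigma_l$ equals $0$. If the point is a zero, all coordinates therefore equal $0$, and $\sigma_l$ has no heavy color.
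\end{proof}

\section{A Prime-Power Number of Agents}\label{sec:pp}

In this section we prove the following theorem.

\begin{theorem}\label{thm:pp}
If $n$ is a prime power, $\Delta<n$ and the valuations are monotone, then there is a complete EF$c$ allocation with $c=110\log_2^2\frac{2n}{n-\Delta}$.
\end{theorem}

\subsection{Leaving few items uncolored}

We first show that the index survives when we restrict attention to partial colorings that omit only $O(q)$ items.

\begin{lemma}\label{lem:few}
Let $\cU\subseteq\cP$ be an invariant up-set with $\ind\|\cU\|\ge k$. Then $\ind\|\cU_{2kq}\|\ge k$. In particular, $\ind\|\cP_{2kq}\|\ge k$ for every $k$.
\end{lemma}

\begin{proof}
Let $H$ be a graph on a set $T$, with lists satisfying $|L(x)|\ge\deg_H(x)+1$. Let $J$ be a graph on the pairs $(x,a)$ with $a\in L(x)$, whose edges are all the pairs $(x,a)(x,a')$ with $a\neq a'$, together with \emph{some} of the conflict pairs $(x,a)(y,a)$ with $xy\in E(H)$. We claim that $\eta(J)\ge|T|/2$, and we use induction on the number of conflict edges.

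If there is none, $\Ind(J)$ is a join of $|T|$ nonempty discrete sets, so $\eta(J)\ge|T|$. Otherwise, let $e=(x,a)(y,a)$ be a conflict edge. The induction hypothesis applies to $J-e$. In $J\ominus e$ the items $x$ and $y$ have disappeared. Any other item has lost at most the color $a$, and only if it has also lost a neighbor in $H$. Hence the induction hypothesis gives $\eta(J\ominus e)\ge(|T|-2)/2$, and the claim follows from Proposition~\ref{prop:mesh}.

Now delete the elements of $\cU\setminus\cU_{2kq}$ one at a time, in nonincreasing order of $|T(B)|$. When $B$ is deleted, no element below it is present, while all elements of $\cP$ above it are present. Its link is therefore the barycentric subdivision of $\Ind(J)$, where $J$ is built from $G[T(B)]$ and the lists $L_B$, with all conflict edges. The relative homology of this deletion in degree $i$ is $\widetilde H_{i-1}(\Ind(J))$. By \eqref{eq:list} and the claim, it vanishes for $i\le kq$. Thus $H_i(\|\cU\|,\|\cU_{2kq}\|)=0$ for $i\le kq$, and Proposition~\ref{prop:ind}(ii) applies. The last statement holds because the empty coloring is a fixed point of $\|\cP\|$.
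\end{proof}

\subsection{Completing a partial coloring}

Let each uncolored item spread one unit evenly over its list. The resulting \emph{load} of color $a$ is
\[
\lambda_a(B)=\sum_{x\in T(B):\ a\in L_B(x)}\frac1{|L_B(x)|}.
\]

\begin{lemma}\label{lem:complete}
Let $s=q-\Delta$ and $K>0$. If $B\in\cP_{4q}$ and $\lambda_a(B)\le K$ for every $a$, then $B$ extends to a proper coloring of all items in which each color receives at most $\lceil4K\rceil\lceil\log_2(4q/s)\rceil+1$ new items.
\end{lemma}

\begin{proof}
We work in the graph $G[T(B)]$, with lists $L=L_B$ and degrees $d=d_B$, starting from its empty coloring. Put $k=\lceil4K\rceil$. We describe a round that at least halves the number of uncolored items and increases the size of each class by at most $k$. Items colored in earlier rounds may be recolored.

Suppose that $u$ items are uncolored at the start of the round. Consider all proper partial list colorings of $G[T(B)]$ in which the size of each class is at least its current size and at most its current size plus $k$. Choose one whose set $Y$ of uncolored items is as small as possible and, subject to this, has $\sum_{y\in Y}|L(y)|$ as large as possible. Let $F$ be the set of colors whose class size has increased by exactly $k$. Then $|F|\le u/k$. Write $f(x)=|L(x)\cap F|$.

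Let $y\in Y$. By the minimality of $|Y|$, every color of $L(y)\setminus F$ appears on a neighbor of $y$. Call a neighbor $z$ \emph{solo for $y$} if its color lies in $L(y)\setminus F$ and appears on no other neighbor of $y$. The number of solo neighbors of $y$ is at least
\begin{equation}\label{eq:solo}
2\big(|L(y)|-f(y)\big)-d(y)\ \ge\ |L(y)|-2f(y).
\end{equation}

If $z$ is solo for $y$, we can give its color to $y$ and uncolor $z$, without changing any class size. The second extremal choice then gives $|L(z)|\le|L(y)|$. The first shows that, after this exchange, every color of $L(z)\setminus F$ appears on a neighbor of $z$. If $z$ has $d_Y(z)$ neighbors in $Y$, then $d_Y(z)-1$ of its neighbors are uncolored after the exchange. Hence
\[
|L(z)|-f(z)\ \le\ d(z)-d_Y(z)+1\ \le\ |L(z)|-d_Y(z),
\]
that is, $f(z)\ge d_Y(z)$. Consequently $f(z)/|L(z)|$ is at least the sum of $1/|L(y)|$ over all $y$ for which $z$ is solo. Adding the contributions of the uncolored and the colored items, and using \eqref{eq:solo}, we get
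\[
K|F|\ \ge\ \sum_{a\in F}\lambda_a(B)=\sum_{x\in T(B)}\frac{f(x)}{|L(x)|}
\ \ge\ \sum_{y\in Y}\frac{f(y)+\max\{0,|L(y)|-2f(y)\}}{|L(y)|}\ \ge\ \frac{|Y|}2 .
\]
Therefore $|Y|\le2Ku/k\le u/2$, as required.

After $\lceil\log_2(4q/s)\rceil$ rounds, at most $s$ items are uncolored. Each has at least $s$ colors that appear on none of its neighbors in $G$, so we can greedily give them distinct colors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pp}}

Take $q=n$, $s=n-\Delta$ and $X=\|\cP_{4n}\|$. By Lemma~\ref{lem:few}, $\ind X\ge2$. We define two equivariant maps from $X$ to $W$.

\medskip\noindent{\bf Loads.} For a chain $\sigma=(B^0<\dots<B^d)$, let
\[
\Lambda_a(\sigma)=|B^d_a\setminus B^0_a|+\max_{0\le t\le d}\lambda_a(B^t).
\]
We bound the sum of these quantities. Fix $x\in T(B^0)$. Its lists $L_{B^t}(x)$, over those $t$ for which $x$ is uncolored, are nested and have size at least $s$. Order the colors so that all these lists are initial segments. A list containing the $j$-th color has size at least $\max\{j,s\}$. So, for every $t$, the item $x$ contributes at most $1/\max\{j,s\}$ to the load of this color. Since $\sum_{j=1}^n1/\max\{j,s\}\le1+\ln(n/s)$ and $|T(B^0)|\le4n$, we obtain
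\[
\sum_{a\in\Gamma}\Lambda_a(\sigma)\le nK,\qquad\text{where } K=4\big(2+\ln(n/s)\big).
\]
Call $a$ heavy for $\sigma$ if $\Lambda_a(\sigma)>K$. Some color is not heavy, and $\Lambda_a$ does not decrease when the chain is enlarged. Our first map is the one given by Proposition~\ref{prop:heavy}.

\medskip\noindent{\bf Demands.} At a vertex $B$ of $X$, let $(D_{ia}(B))_{a\in\Gamma}$ be the uniform distribution on the colors that maximize $v_i(B_a)$. Extend each $D_{ia}$ affinely over $X$. Our second map is the projection of $(\sum_iD_{ia})_{a\in\Gamma}$ to $W$.

\medskip
By Proposition~\ref{prop:ind}(iv) with $r=0$, the two maps have a common zero. It lies in a simplex $\sigma=(B^0<\dots<B^d)$ with no heavy color, and the matrix $(D_{ia})$ at this point is doubly stochastic. By Hall's theorem there is a bijection $\pi$ from agents to colors with $D_{i,\pi(i)}>0$ for all $i$. Thus, for each agent $i$, the color $\pi(i)$ is a favorite at some vertex $B^{t(i)}$ of $\sigma$.

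All loads of $B^d$ are at most $K$. Extend $B^d$ to a coloring $(A_a)_{a\in\Gamma}$ of all items by Lemma~\ref{lem:complete}, and give $A_{\pi(i)}$ to agent $i$. Put $\rho=\log_2(2n/s)\ge1$. Then $K\le8\rho$, so for every color $a$,
\[
|A_a\setminus B^0_a|\le K+\lceil4K\rceil\lceil\rho+1\rceil+1\le8\rho+33\rho\cdot3\rho+1\le110\rho^2 .
\]
Finally, for every agent $i$ and color $a$,
\begin{equation}\label{eq:ef}
v_i(A_{\pi(i)})\ \ge\ v_i\big(B^{t(i)}_{\pi(i)}\big)\ \ge\ v_i\big(B^{t(i)}_a\big)\ \ge\ v_i(B^0_a).
\end{equation}
The allocation is therefore EF$c$. \qed

\medskip
The middle inequality of \eqref{eq:ef} does not use monotonicity. Hence the proof also covers chores and mixtures of goods and chores.

\begin{corollary}
Let $n$, $\Delta$ and $c$ be as in Theorem~\ref{thm:pp}, and let the valuations be arbitrary set functions. Then there is a complete allocation in which the envy of any agent towards any other is eliminated by removing at most $c$ items from each of their two bundles.
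\end{corollary}

\section{General Numbers of Agents}\label{sec:gen}

Throughout this section, $q$ is the largest prime power not exceeding $n$, and $r=n-q$. Baker, Harman and Pintz \cite{BHP} proved that $[n-n^{0.525},n]$ contains a prime for all large $n$. Hence $r\le n^{0.525}$ for all large $n$.

\begin{theorem}\label{thm:add}
For every $\varepsilon\in(0,1)$ there are $n_0$ and $C$ such that every instance with additive valuations, $n\ge n_0$ and $\Delta\le(1-\varepsilon)n$ has a complete EF$c$ allocation with $c=C(1+r^2/n)$.
\end{theorem}

In particular, $c=O_\varepsilon(n^{0.05})$. Selberg \cite{Selberg} proved that, for any $\theta>19/77$, almost all intervals $[x,x+x^\theta]$ contain a prime. So $r\le\sqrt n$, and hence $c\le2C$, for all $n$ outside a set of density zero. Legendre's conjecture would give $r=O(\sqrt n)$, and hence a constant bound for all $n\ge n_0$.

\subsection{A reduction to reserves}

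Let $\varphi_1,\dots,\varphi_k$ be nonnegative additive functions on $M$, which we call \emph{tests}. A set $A$ is \emph{light} if $\varphi_l(A)\le\varphi_l(M)/q$ for all $l$. The \emph{excess} $\exc(A)$ is the least number of items whose removal makes $A$ light. Adding an item to a set increases its excess by $0$ or $1$. Hence
\[
\cU=\Big\{B\in\cP:\ |T(B)|+\sum_{a\in\Gamma}\exc(B_a)\le(2k+4)q\Big\}
\]
is an invariant up-set. The next lemma allows us to control many tests while keeping the number of uncolored items independent of $k$.

\begin{lemma}\label{lem:tests}
If $\Delta<q$, then $\ind\|\cU_{4q}\|\ge2$.
\end{lemma}

\begin{proof}
Let $h=(2k+4)q$. By Lemma~\ref{lem:few}, $\ind\|\cP_h\|\ge k+2$. Let $\cL$ consist of the members of $\cP_h$ whose classes are all light. Discarding the barycentric coordinates in $\cL$ and rescaling gives an equivariant map from $\|\cP_h\|\setminus\|\cL\|$ to $\|\cP_h\setminus\cL\|$. Map the latter complex to $W^k$ by extending the $k$ vectors $(\varphi_l(B_a))_{a\in\Gamma}$ affinely and projecting each of them to $W$.

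This map has no zero. Indeed, at a zero all coordinates of the $l$-th vector are equal, and so they are at most $\varphi_l(M)/q$. If $B^0$ is the least element in the support of this point, then $\varphi_l(B^0_a)\le\varphi_l(M)/q$ for all $l$ and $a$, contrary to $B^0\notin\cL$.

Proposition~\ref{prop:ind}(iii) now gives $\ind\|\cL\|\ge2$. Since $\cL\subseteq\cU$, we have $\ind\|\cU\|\ge2$, and a second application of Lemma~\ref{lem:few} finishes the proof.
\end{proof}

We can now reduce the problem to a condition on only $2r$ agents.

\begin{proposition}\label{prop:red}
Let the valuations be monotone, $1\le r\le q$ and $\Delta\le(1-\delta)q$, where $\delta>0$. Put $b=\lceil5/\delta\rceil$. Suppose that there are $k$ tests, a set $U\subseteq M$ and disjoint independent sets $I_1,\dots,I_{2r}$ such that
\begin{equation}\label{eq:reserve}
v_j(I_j)\ge v_j(A\setminus U)\quad\text{for all } j\le2r \text{ and all independent } A \text{ with } \exc(A)\le8k+16+b .
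\end{equation}
Then there is a complete EF$c$ allocation with $c=20+b+4|U|/q$.
\end{proposition}

\begin{proof}
{\bf Step 1: choosing the reserves.} Order the items of each $I_l$, and run the following form of deferred acceptance \cite{GS} among the agents $1,\dots,2r$. Each $I_l$ has a current prefix, initially empty. An agent $j$ who holds nothing wants a prefix if she values it at least $v_j(I_j)$. An agent who holds a prefix wants any strictly better one. While some $I_l$ is neither held nor discarded, offer its current prefix. If some agent wants it, one such agent takes it and releases what she held. Otherwise, lengthen the prefix by one item, or discard $I_l$ if the prefix is all of $I_l$.

The process ends, since prefixes only grow and every exchange strictly benefits the agent who makes it. A prefix that nobody wants at some moment is never wanted later. If agent $j$ holds nothing at the end, then $I_j$ was not discarded, so a prefix of it is held by another agent. Hence at least $r$ agents hold a prefix. Keep $r$ of them, rename them $1,\dots,r$, and call their prefixes the \emph{reserves} $R_1,\dots,R_r$. For each $j\le r$,
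\begin{itemize}
\item[(a)] $v_j(R_j)\ge v_j(A\setminus U)$ for every independent $A$ with $\exc(A)\le8k+16+b$;
\item[(b)] $v_j(R_j)\ge v_j(P)$ for every proper prefix $P$ of any reserve.
\end{itemize}

\noindent{\bf Step 2: the configuration space.} Let $X=\|\cU_{4q}\|$, and let $Q=\prod_{j=1}^r[-1,2|R_j|+1]$, subdivided into unit cubes. A vertex $(B,t)$ of $X\times Q$ determines $n$ disjoint bundles, as follows. The $l$-th item of $R_j$ is \emph{withdrawn} if $t_j\ge2l-1$, and it belongs to the \emph{special bundle} $j$ if $t_j\ge2l$. For $a\in\Gamma$, the \emph{regular bundle} $a$ consists of the items of $B_a$ that are not withdrawn.

Consider a cell of $X\times Q$, that is, the product of a chain $B^0<\dots<B^d$ and a face of a unit cube. For each bundle $\beta$, regular or special, let $A^+_\beta$ and $A^-_\beta$ be the union and the intersection of its contents over the vertices of the cell. We have $A_a^+\subseteq B^d_a$ for regular bundles. For the special bundle $j$, the set $A_j^+$ is a prefix of $R_j$ and $|A_j^+\setminus A_j^-|\le1$. An item that is in a special bundle at one vertex of the cell is withdrawn at all of its vertices. Therefore the sets $A_\beta^+$ are disjoint and independent.

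In each reserve, at most one item is withdrawn at some but not all vertices of the cell. Hence $\sum_{a\in\Gamma}|A_a^+\setminus A_a^-|\le4q+r\le5q$. Likewise, at most one item of each reserve is withdrawn at all vertices without ever being in the special bundle. So at most $5q$ items lie in none of the sets $A_\beta^+$.

Call $a\in\Gamma$ heavy for the cell if
\[
|A_a^+\setminus A_a^-|>20,\qquad\text{or}\qquad\exc(A_a^+)>8k+16,\qquad\text{or}\qquad|A_a^+\cap U|>4|U|/q .
\]
By averaging, each of the three conditions holds for fewer than $q/4$ colors; for the second one we use $B^d\in\cU$. Each condition also passes from a face to the whole cell. Let $f_1:X\times Q\to W$ be the map given by Proposition~\ref{prop:heavy}.

\medskip\noindent{\bf Step 3: demands.} At a vertex $(B,t)$, the special bundle $j$ is unavailable if $t_j=-1$, in which case it is empty. All other bundles are available. If $j\le r$ and $t_j=2|R_j|+1$, then agent $j$ puts one unit of demand on the special bundle $j$. Every other agent spreads one unit evenly over her favorite available bundles. Extend the demands over the cells, affinely in the simplex and in each coordinate of $Q$. Let $D_\beta$ be the total demand for bundle $\beta$.

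Let $f_2$ be the projection of $(D_a)_{a\in\Gamma}$ to $W$, and let $g_j=D_j-1+\frac1{2n}$ for each special bundle $j$. Then $f_2$ is equivariant and $g$ is invariant. Moreover, $g_j<0$ when $t_j=-1$, and $g_j>0$ when $t_j=2|R_j|+1$. By Lemma~\ref{lem:tests} and Proposition~\ref{prop:ind}(iv), the maps $f_1$, $f_2$ and $g$ have a common zero. Fix a cell with no heavy color that contains it.

At this zero, each special bundle has demand $1-\frac1{2n}$. The regular bundles share the remaining demand equally, so each has at least $1$. Any $l$ bundles thus have total demand greater than $l-1$, which must come from at least $l$ agents. By Hall's theorem, we can match the agents to the bundles so that every agent has positive demand for her bundle at some vertex of the cell.

\medskip\noindent{\bf Step 4: the allocation.} Start from the sets $A_\beta^+$, and add the remaining items to the regular bundles one by one, at most $b$ to each. This is possible because every item is compatible with at least $q-\Delta\ge\delta q$ regular bundles, while fewer than $5q/b\le\delta q$ of these can have received $b$ items before it. Call the resulting bundles $A_\beta$, and distribute them according to the matching. For every $\beta$ we have $|A_\beta\setminus A_\beta^-|\le20+b$.

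Suppose that an agent's bundle is one of her favorites at some vertex of the cell. As in \eqref{eq:ef}, she values it at least as much as every $A_\beta^-$, so her EF$c$ conditions hold. Any other agent is some $j\le r$ who receives the whole reserve $R_j$. By (b), she does not envy any special bundle after its last item is removed. Each regular bundle $A_a$ has excess at most $8k+16+b$. By (a), she does not envy it after its items from $U$ are removed, and there are at most $4|U|/q+b$ of these.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:add}}

If $r=0$, Theorem~\ref{thm:pp} applies, so let $r\ge1$. Put $\delta=\varepsilon/2$. Since $r=o(n)$, we can choose $n_0$ so that $r\le q$,
\begin{equation}\label{eq:slack}
\Delta+1\le(1-\delta)q\qquad\text{and}\qquad\frac{1-10r/q}{1-\delta}\ge1+\frac\delta2 .
\end{equation}
Let $b=\lceil5/\delta\rceil$, $E=32r+16+b$ and $L=\lceil2E/\delta\rceil$. By adding isolated items of value zero, we may assume that $m\ge qL$.

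\medskip\noindent{\bf Tests.} For $j\le2r$, let $S_j$ be a set of $qL$ items that agent $j$ values most, and let $\tau_j$ be her smallest value for an item of $S_j$. Split her valuation as $v_j=u_j+w_j$, where $w_j(x)=\min\{v_j(x),\tau_j\}$. Then $u_j$ vanishes outside $S_j$, and $w_j$ equals $\tau_j$ on $S_j$. Put $\mu_j=w_j(M)/q$, so that $\mu_j\ge L\tau_j$. Our $k=4r$ tests are the functions $w_j(A)$ and $|A\cap S_j|$. Thus $8k+16+b=E$, and every set $A$ with $\exc(A)\le E$ satisfies
\begin{equation}\label{eq:thin}
|A\cap S_j|\le L+E\le2L\qquad\text{and}\qquad w_j(A)\le\mu_j+E\tau_j\le(1+\delta/2)\mu_j .
\end{equation}

\noindent{\bf The part $u_j$.} For $j=1,\dots,2r$ in turn, let $K_j$ maximize $u_j$ among the independent subsets of $S_j\setminus(K_1\cup\dots\cup K_{j-1})$ of size at most $2L$. Let $U=\bigcup_jK_j$, so that $|U|\le4rL$. By \eqref{eq:thin}, every independent set $A$ with $\exc(A)\le E$ has $u_j(A\setminus U)\le u_j(K_j)$.

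\medskip\noindent{\bf The part $w_j$.} We extend the sets $K_j$ by bag filling. Say that $Z\subseteq M\setminus U$ \emph{serves} agent $j$ if
\[
w_j(K_j)+w_j\big(Z\setminus N(K_j)\big)\ge(1+\delta/2)\mu_j .
\]
While some of the $2r$ agents are unserved, take an inclusion-minimal set $Z$ among the independent sets of unused items of $M\setminus U$ that serve at least one unserved agent. For one such agent $j$, let $I_j=K_j\cup(Z\setminus N(K_j))$. Declare $j$ served and $Z$ used.

We check that such a set always exists. Let $j$ be unserved. By minimality, each set $Z$ used earlier has $w_j(Z\setminus N(K_j))\le(1+\delta/2)\mu_j+\tau_j\le3\mu_j$. Also, $w_j(U)\le4rL\tau_j\le4r\mu_j$ and $w_j(N(K_j))\le\Delta|K_j|\tau_j=\Delta\, w_j(K_j)$. Hence the unused items outside $U\cup N(K_j)$ have $w_j$-weight at least $(q-10r)\mu_j-\Delta\,w_j(K_j)$. They can be split into $\Delta+1$ independent sets. By \eqref{eq:slack}, the heaviest of these sets, say $Z$, satisfies
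\[
w_j(K_j)+w_j(Z)\ \ge\ \frac{(q-10r)\mu_j}{\Delta+1}\ \ge\ (1+\delta/2)\mu_j ,
\]
so it serves $j$.

The sets $I_j$ are disjoint and independent. For every independent $A$ with $\exc(A)\le E$, we have
\[
v_j(A\setminus U)\le u_j(K_j)+(1+\delta/2)\mu_j\le v_j(I_j),
\]
which is \eqref{eq:reserve}. Proposition~\ref{prop:red} gives a complete EF$c$ allocation with $c\le20+b+16rL/q$. Since $L=O_\varepsilon(r)$ and $q\ge n/2$, this is $O_\varepsilon(1+r^2/n)$. \qed

\subsection{Further consequences of the reduction}

When the number of items is moderate, a single test suffices, and we need neither additivity nor an exceptional set of values of $n$. For every fixed $\varepsilon$ and large $n$, the next theorem includes all instances with $m=O(n)$ and $\Delta\le(1-\varepsilon)n$.

\begin{theorem}\label{thm:mon}
For every $\varepsilon\in(0,1)$ there are $n_0$ and $c$ such that every instance with monotone valuations, $n\ge n_0$, $\Delta\le(1-\varepsilon)n$ and $m\le n^{1.475}$ has a complete EF$c$ allocation.
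\end{theorem}

\begin{proof}
As before, we may assume that $1\le r\le q$ and $\Delta\le(1-\delta)q$, where $\delta=\varepsilon/2$. Let $b=\lceil5/\delta\rceil$, and use the single test $|A|$. A set of excess at most $24+b$ has at most $\ell=m/q+24+b$ items. For $j=1,\dots,2r$ in turn, let $I_j$ maximize $v_j$ among the independent sets of size at most $\ell$ that avoid $I_1\cup\dots\cup I_{j-1}$. Then \eqref{eq:reserve} holds with $U=\bigcup_jI_j$. Since $r\le n^{0.525}$, we have $|U|\le2r\ell=O_\varepsilon(n)$, and Proposition~\ref{prop:red} gives the result.
\end{proof}

\section{Conclusions}

Conflict graphs of degree above $2n/3$ can rule out EF1. We have shown that, for a prime-power number of agents, they never force envy of more than $O(\log^2n)$ goods as long as $\Delta<n$. When $\Delta\le(1-\varepsilon)n$, a number of goods depending only on $\varepsilon$ suffices, for all prime powers with monotone valuations and for almost all $n$ with additive valuations.

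Three questions remain. First, does an absolute constant, perhaps $c=2$, suffice for all $\Delta<n$? In our proof, one logarithmic factor comes from bounding the loads along a chain and the other from the rounds of Lemma~\ref{lem:complete}. Second, what happens at $\Delta=n-1$ when $n$ is not a prime power? Section~\ref{sec:gen} needs a prime power $q$ with $\Delta<q\le n$, so it does not reach this case. Third, can allocations with comparable guarantees be computed in polynomial time for additive valuations?

\appendix
\section{Deferred Proof from Section~\ref{sec:prelim}}

\subsection{Proof of Proposition~\ref{prop:ind}}

Let $H^*_\Gamma(X)=H^*(E\Gamma\times_\Gamma X)$ be Borel cohomology, and let $\omega\in H^{q-1}(B\Gamma)$ be the mod $p$ Euler class of $W$. Since $W$ is a sum of nontrivial irreducible representations, $\omega$ is a product of nonzero linear forms in the polynomial part of $H^*(B\Gamma)$. So no power of $\omega$ vanishes. Define
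\[
\ind X=\sup\{k:\ \omega^k\ne0\text{ in }H^*_\Gamma(X)\}.
\]
An equivariant map from a space to $W^l\setminus\{0\}$ is a nowhere vanishing section of the associated vector bundle. Hence $\omega^l$ vanishes on every space that admits such a map.

(i) The first statement is naturality. A fixed point gives a section of $E\Gamma\times_\Gamma X\to B\Gamma$, so $H^*(B\Gamma)$ injects into $H^*_\Gamma(X)$.

(ii) We have $H^i(X,Y)=0$ for $i\le k(q-1)$. By the Serre spectral sequence, $H^{k(q-1)}_\Gamma(X,Y)=0$. Restriction from $X$ to $Y$ is therefore injective in the degree of $\omega^k$.

(iii) Suppose that $\omega^k$ vanishes on $Y$. Then it vanishes on an invariant open neighborhood that retracts equivariantly onto $Y$. The class $\omega^l$ vanishes on $X\setminus Y$. These two open sets cover $X$, so $\omega^{k+l}$ vanishes on $X$, a contradiction.

(iv) Suppose that the invariant open sets $O_f=\{f\ne0\}$ and $O_g=\{g\ne0\}$ cover $X\times Q$. The class $\omega^k$ vanishes on $O_f$, so it lifts to a class $\alpha\in H^*_\Gamma(X\times Q,O_f)$. Let $\gamma\in H^r_\Gamma(X\times Q,O_g)$ be the pullback under $g$ of a generator of $H^r(\mathbb R^r,\mathbb R^r\setminus\{0\})$. The product $\alpha\gamma$ lies in $H^*_\Gamma(X\times Q,O_f\cup O_g)=0$.

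On the other hand, $X\times\partial Q\subseteq O_g$. Let $t^*$ be the center of $Q$. By the sign conditions, the linear homotopy from $g$ to the map $(x,t)\mapsto t-t^*$ has no zero on $X\times\partial Q$. The image of $\alpha\gamma$ in $H^*_\Gamma(X\times Q,X\times\partial Q)$ is therefore the cross product of $\omega^k\in H^*_\Gamma(X)$ with a generator of $H^r(Q,\partial Q)$. It is nonzero by the K\"unneth formula, a contradiction. \qed

\end{document}
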